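# A Universal Ordering of Bayesian and Conformal Interval Widths with Applications to Next Generation Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian ridge interval measures forecast errors by their root mean square, and a split-conformal interval measures them by a quantile. For non-Gaussian errors, existing theory for next generation reservoir computing (NGRC) does not say which summary is larger. We show that the answer is universal at every nominal level from 68.27% to 80%. The quantile is at most the Gaussian radius for every infinitely divisible law with finite variance and completely monotone jumps, with equality only for the normal law. This class contains all quadratic polynomials of Gaussian variables and many standard noise distributions. The ordering fails at every level from 90% upward. For quadratic NGRC, it follows that the known sufficient condition for the finite-trace width formula is also necessary, and that one conformal radius detects it. The inequality also proves a conjecture of Sun, Hu and Sun on the $F$ distribution.

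## 1 Introduction

Prediction intervals for a fitted dynamical model are often built by multiplying a residual scale by a normal quantile. Whether this is conservative depends on the shape of the forecast errors. The issue is unavoidable for NGRC [1], whose quadratic features produce non-Gaussian errors even from Gaussian inputs and Gaussian noise.

Popa, Basu and Wells [2] compare Bayesian and split-conformal intervals around one NGRC readout. In fixed dimension the widths tend to $2z\tau$ and $2q_e$, where $z$ is a normal quantile, $\tau$ is the residual root mean square, and $q_e$ is a quantile of the absolute residual. In proportional dimension they obtain a trace formula for the conformal width, assuming that the quadratic part of the ridge bias is diffuse. We ask what can be said when the errors are not approximately Gaussian. *Are there nominal levels at which residual shape can move the conformal width in only one direction?*

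First, we prove that there are. For centered residuals with completely monotone jumps, $q_e\le z\tau$ at all levels from 68.27% to 80%, and the gap controls the departure from normality. The result follows from a one-sided bound that turns a truncated Cornish–Fisher correction into an inequality.

Second, we apply this to NGRC. At these levels the two intervals agree in fixed dimension only for Gaussian residuals. In proportional dimension the trace formula is an upper bound for every bounded readout, and it is attained exactly when diffuseness holds.

Third, we show that the restriction on the level is real. The ordering fails from 90% upward, and at 95% a concentrated quadratic residual can have exactly the Gaussian radius.

## 2 Background

### 2.1 Bayesian and Conformal Ridge Intervals

Burnaev and Vovk [3] show that conformalized and Bayesian ridge intervals agree asymptotically under the Gaussian model. The criterion $q_e=z\tau$ and the sufficiency of diffuseness are due to [2]. That paper also observes that its width formula can remain accurate at the 95% level for concentrated signals. Proposition 1 below shows that such agreement can be exact.

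### 2.2 Comparisons with the Normal Law

The closest probabilistic work is by Sun, Hu and Sun. They prove that one standard deviation about the mean carries at least the normal probability $0.6827$ for gamma laws [4], and for eight further families by separate calculations [5]. They show that infinite divisibility alone is not enough and ask for general sufficient conditions [5, §7.4]. For the $F$ distribution they conjecture the inequality and prove it for at most four numerator degrees of freedom [6]. Our result covers all these families and their independent sums. It holds over a range of radii, and for each tail separately at one standard deviation.

### 2.3 Gaussian Quadratic Forms and Localization

Székely and Bakirov [7] find extremal probabilities for nonnegative Gaussian quadratic forms with fixed mean. Hallman [8] orders the tails of indefinite forms with fixed variance, beyond a threshold defined through inflection points. Both vary two coefficients at a time, as we do. The fourth moment theorem [9] characterizes normal convergence of such forms by one moment, whereas our criterion uses one quantile.

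Our proof splits a candidate extremizer into two nearby laws with the same tail probability. Splitting while preserving one linear constraint is the idea of the localization lemma [10, 11] and of its stochastic version in [12].

## 3 Method

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Put $\bar\Phi=1-\Phi$, $z_u=\Phi^{-1}(u)$ and $z=z_{1-\alpha/2}$. We call the level $1-\alpha$ *central* if
$$1\le z\le z_{0.9}=1.28155\ldots,\qquad\text{that is,}\qquad 0.68268\ldots\le1-\alpha\le0.8 .$$

### 3.1 The Quadratic NGRC Benchmark

We use the model of [2]. For $G\sim N(0,I_d)$, the feature vector is
$$r=\Sigma^{1/2}\Big(G,\ \operatorname{svec}\frac{GG^\top-I_d}{\sqrt2}\Big)\in\mathbb R^p,$$
where svec is an isometric vectorization of symmetric matrices. The response is $y=r^\top w_0+\varepsilon$, with independent $N(0,\sigma^2)$ noise. There are $n$ fitting pairs and $m$ calibration pairs, all independent. We assume that $p/n$ has a finite positive limit, that $m\to\infty$, and that $\|\Sigma\|_{\rm op}$ and $\|w_0\|$ are bounded. The readout $w_0$ is deterministic, and $\sigma,\lambda>0$ are fixed.

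Let $S_n=n^{-1}\sum r_ir_i^\top$, $A=(S_n+\lambda I)^{-1}$ and $\widehat w=n^{-1}A\sum r_iy_i$, with sums over the fitting sample. At an independent test feature $r_*$, the two widths are
$$W_B=2z\sigma\sqrt{1+r_*^\top Ar_*/n},\qquad W_C=2\widehat q .$$
Here $\widehat q$ is the $\lceil(m+1)(1-\alpha)\rceil$th smallest absolute calibration residual.

### 3.2 Residual Laws with Completely Monotone Jumps

Let $\mathcal C$ be the class of laws satisfying
$$\log\mathbb E e^{sX}=\mu s+\frac{s^2}{2}\int_{\mathbb R}\frac{\nu(db)}{1-bs},\qquad s\in i\mathbb R,\tag{1}$$
for a finite nonzero positive measure $\nu$. The mean is $\mu$ and the variance is $\tau^2=\nu(\mathbb R)$. Mass at zero is a Gaussian component. Mass $w$ at $b\ne0$ is a centered compound Poisson component with rate $w/(2b^2)$, whose jumps are $b$ times a standard exponential variable.

By Bernstein's theorem, these are the nondegenerate infinitely divisible laws with finite variance whose Lévy density is completely monotone on each half-line. They form the finite-variance part of the Goldie–Steutel–Bondesson class [13].

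The class is closed under nonconstant affine maps and independent sums. Subject to finite variance, it contains the gamma, log-normal, Pareto, inverse Gaussian, $F$, Laplace, logistic, Gumbel and Student laws, and the Weibull laws with shape at most one. All of these are generalized gamma convolutions or their two-sided extensions [14, Chapters 3, 5 and 7].

Let $\bar\nu$ be the probability measure representing $(X-\mu)/\tau$ in (1), and define
$$\beta=\int\frac{b}{1+2b^2}\,\bar\nu(db),\qquad \Delta=\int\frac{2b^2}{1+2b^2}\,\bar\nu(db).$$
Then $|\beta|\le8^{-1/2}$, and $\Delta=0$ exactly when $X$ is Gaussian. Replacing $X$ by $-X$ changes the sign of $\beta$ and preserves $\Delta$.

**Lemma 1 (Quadratic residuals).** *Let $K$ be symmetric and let $\varepsilon\in\mathcal C$ be independent of $G$. Then*
$$X=a^\top G+\frac{G^\top KG-\operatorname{tr}K}{\sqrt2}+\varepsilon$$
*belongs to $\mathcal C$, and $\Delta\ge\frac25\|K\|_{\rm op}^4/\tau^4$.*

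The proof is in Appendix A.6. Thus, given the fitting sample, the forecast error of any quadratic readout lies in $\mathcal C$, at every sample size.

## 4 Theory

We state the distributional inequalities first and then apply them in fixed and proportional dimension.

### 4.1 Quantile Bounds

**Theorem 1 (One-sided bound).** *There is an absolute constant $\delta\in(0,1)$ such that, for all $X\in\mathcal C$ and $1\le t\le1.37$,*
$$\mathbb P\Big\{\frac{X-\mu}{\tau}>t+\frac{t^2-1}{2}\,\beta-\delta\Delta\Big\}\le\bar\Phi(t).$$

The proof occupies Appendices A.1–A.4. When the skewness exists, it equals $3\int b\,d\bar\nu$. The term in $\beta$ is therefore the first Cornish–Fisher correction [15], with large jump scales damped.

Applying Theorem 1 to $X$ and $-X$ gives an interval of length $2(t-\delta\Delta)\tau$ that leaves at most $\bar\Phi(t)$ on each side. For intervals centered at the mean we obtain the main result.

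**Theorem 2 (Ordering at central levels).** *For all $X\in\mathcal C$ and every central level,*
$$\mathbb P\{|X-\mu|>(z-\delta\Delta)\tau\}\le\alpha .$$
*Hence the $(1-\alpha)$ quantile of $|X-\mu|$ is at most $z\tau$, with equality only if $X$ is Gaussian.*

**Corollary 1 (One standard deviation and one quantile).**

1. *Every non-Gaussian $X\in\mathcal C$ satisfies $\mathbb P(X\ge\mu+\tau)<\bar\Phi(1)$ and $\mathbb P(X\le\mu-\tau)<\bar\Phi(1)$.*
2. *Let $X_n\in\mathcal C$ have mean zero and variance one, and fix one central level. Then $X_n\Rightarrow N(0,1)$ if and only if the $(1-\alpha)$ quantile of $|X_n|$ tends to $z$.*

Both results are proved in Appendix A.5. For $F$ laws, part 1 gives the strict inequality in Conjecture 1.1 of [6]. The infimum asserted there follows by sending first the denominator and then the numerator degrees of freedom to infinity.

### 4.2 Fixed-Dimensional Width Ordering

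Theorem 1 of [2] concerns stationary ergodic data with finite second moments, fixed $p$ and a vanishing penalty. The Bayesian scale is estimated from the fitted residuals, and the calibration block is contiguous and growing. Let $e_0$ be the population least-squares residual. If the distribution function of $|e_0|$ is continuous near its $(1-\alpha)$ quantile $q_e$ and crosses that level strictly, the theorem gives $W_B-W_C\to2(z\tau-q_e)$ in probability.

**Corollary 2 (Fixed-dimensional ordering).** *In that setting, suppose that $e_0\in\mathcal C$ has mean zero. At every central level, the limit of $W_B-W_C$ is at least $2\delta\tau\Delta$. It vanishes if and only if $e_0$ is Gaussian.*

This is Theorem 2 applied to $e_0$. The mean is automatically zero when the features include an intercept.

### 4.3 Quadratic NGRC Features without Diffuseness

Return to Section 3.1. Let $\mathcal Q_d(v)$ be the symmetric matrix encoded by the quadratic block of $v\in\mathbb R^p$. Following [2], define
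$$B_n=\lambda^2w_0^\top A\Sigma Aw_0,\qquad V_n=\frac{\sigma^2}{n}\operatorname{tr}(\Sigma AS_nA),\qquad D_n=\mathcal Q_d(\lambda\Sigma^{1/2}Aw_0).$$
Put $\bar\tau_n^2=\sigma^2+B_n+V_n$ and $\epsilon_n=n^{-1/4}+m^{-1/2}$. Let $\widehat\tau_{\rm cal}$ be the root mean square of the calibration residuals.

**Theorem 3 (Necessity of diffuseness).** *At every central level,*
$$\frac{W_C^2}{4z^2}\le\bar\tau_n^2-\frac{\delta\|D_n\|_{\rm op}^4}{4\bar\tau_n^2}+O_{\mathbb P}(\epsilon_n),\tag{2}$$
$$\frac{W_B^2-W_C^2}{4z^2}\ge\frac{\sigma^2\lambda}{n}\operatorname{tr}(\Sigma A^2)-B_n+\frac{\delta\|D_n\|_{\rm op}^4}{4\bar\tau_n^2}+O_{\mathbb P}(\epsilon_n).\tag{3}$$
*For any one central level, the following limits in probability are equivalent:*
$$\text{(a) }\|D_n\|_{\rm op}\to0,\qquad\text{(b) }\frac{W_C^2}{4z^2}-\bar\tau_n^2\to0,\qquad\text{(c) }\frac{\widehat q}{z\,\widehat\tau_{\rm cal}}\to1 .$$

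The proof is in Appendix A.6. The implication from (a) to (b) is Corollary 2 of [2].

The first two terms on the right of (3) are the finite-trace discrepancy of [2]. Whenever they predict a wider Bayesian interval, the prediction holds without diffuseness. Where they cancel, a concentrated bias makes the conformal interval strictly narrower. Although $D_n$ involves the unknown readout, condition (c) uses only calibration residuals. It is the shape factor of the data analysis in [2], evaluated at a central level.

### 4.4 Higher Nominal Levels

**Proposition 1 (Failure of the ordering).**

1. *For every $\alpha\le0.1$, some $X\in\mathcal C$ with mean zero and variance one has $\mathbb P(|X|>z)>\alpha$.*
2. *At $\alpha=0.05$, the difference $q_e-z\tau$ takes positive, negative and zero values among residuals as in Lemma 1 with $d=8$, $K\ne0$ and Gaussian noise.*

The proof is in Appendix A.7.

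**Limitations.** We do not locate the exact level between 80% and 90% at which the ordering first fails, and we do not treat levels below 68.27%. The constant $\delta$ is not explicit, although every inequality also holds with $\delta=0$. Theorem 3 retains the independent Gaussian windows of [2].

## 5 Examples

The table gives $q_e/(z\tau)$, computed from the exact distributions. The first three rows are the non-Gaussian noise laws simulated in [2]. The last is that paper's concentrated quadratic signal.

| Centered residual | 80% | 95% |
|---|---|---|
| Student $t_5$ | 0.892 | 1.016 |
| Laplace | 0.888 | 1.081 |
| Exponential | 0.735 | 1.018 |
| $\chi_1^2$ | 0.550 | 1.025 |

Complete concentration changes the 95% radius by less than 3%, but it nearly halves the 80% radius.

## 6 Conclusion

At central levels, non-Gaussian residual shape within $\mathcal C$ can only shorten the conformal interval relative to a Gaussian interval of equal variance. Agreement of the two radii at one such level therefore forces normality, and for quadratic NGRC it forces diffuseness. Agreement at 95% carries no such information.

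## A Proofs and Technical Results

Throughout, $1\le t\le1.37$ and $\kappa=t^2-1$. Define
$$a(b)=\frac1{1+2b^2},\qquad \ell(b)=\Big(\frac{\kappa b}{2}+\delta\Big)a(b),\qquad L(b)=b\,\ell(b),$$
$$\Lambda(X)=\mu+(t-\delta)\tau+\frac1\tau\int\ell(b/\tau)\,\nu(db).$$
The functional $\Lambda$ commutes with increasing affine maps. Theorem 1 says that $\mathbb P\{X>\Lambda(X)\}\le\bar\Phi(t)$. We write $f[b,b']$ for a divided difference, with $f[b,b]=f'(b)$.

### A.1 Standard Tools

Let $Y$ be the sum of a Poisson($\rho$) number of independent standard exponentials. Conditioning on this number gives, for $y>0$ and $\zeta=2\sqrt{\rho y}$,
$$\partial_\rho\mathbb P(Y>y)=e^{-\rho-y}I_0(\zeta),\qquad-\partial_y\mathbb P(Y>y)=e^{-\rho-y}\sqrt{\rho/y}\,I_1(\zeta),\tag{4}$$
where $I_0,I_1$ are modified Bessel functions. Put $R=\zeta I_0/I_1$ and $\Omega=R^2-R-\zeta^2$. We use the known bounds [16, 17]
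$$R>2,\qquad\tfrac12<\Omega<2\qquad(\zeta>0).\tag{5}$$
To verify them, note that the power series give $R>2$ and $\Omega=2-\zeta^2/4+O(\zeta^4)$. The identity $\zeta R'=\zeta^2+2R-R^2$ gives $\zeta\Omega'=R-(2R-3)\Omega$. This is positive at $\Omega=1/2$ and negative at $\Omega=2$, so $\Omega$ cannot leave $(1/2,2)$.

### A.2 Measures with One Atom

Let $X_b$ be the centered variable for which $\nu$ is a unit mass at $b$.

**Lemma 2.** *For all sufficiently small $\delta\ge0$, uniformly in $t$ and $b$,*
$$\mathbb P\{X_b\ge x_\delta(b)\}\le\bar\Phi(t),\qquad x_\delta(b)=t+\big(\kappa b/2-2\delta b^2\big)a(b).$$

*Proof.* The case $b=0$ is an equality. Otherwise $X_b=b(Y-\rho)$ with $\rho=1/(2b^2)$.

*Step 1: a monotonicity criterion.* Let $\xi(b)$ be continuously differentiable on an interval with endpoint zero, with $\xi(0)=t$ and $\omega=1+2b\xi>0$. Set
$$c=\xi-b\xi',\qquad N=1+bc,\qquad H=c^2-1-2\xi'-bc .$$
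With $y=\rho\omega$, the event $X_b\ge\xi(b)$ is $Y\ge y$ for $b>0$ and $Y\le y$ for $b<0$. Along the curve, $dy/d\rho=N$ and $\zeta=\sqrt\omega/b^2$. By (4), the total derivative of $\mathbb P(Y>y)$ in $\rho$ has the sign of $b^2R-N$.

The function $\chi(x)=x^2-b^2x$ is nonpositive on $[0,b^2]$ and increasing afterward. It satisfies
$$\chi(N)=\omega+b^2H,\qquad\chi(b^2R)=\omega+b^4\Omega .$$
By (5), $\mathbb P\{X_b\ge\xi(b)\}$ is therefore strictly decreasing in $|b|$ provided that
$$H\le b^2/2\quad(b>0),\qquad\qquad H\ge2b^2\ \text{ and }\ N>0\quad(b<0).\tag{6}$$
Its limit at $b=0$ is $\bar\Phi(t)$, because $X_b\Rightarrow N(0,1)$.

*Step 2: $\delta=0$ and $b<0$.* Take $\xi=t+\kappa b/2\le x_0(b)$. Then
$$H=t|b|,\qquad N=1-t|b|,\qquad\omega=\{1-(t+1)|b|\}\{1-(t-1)|b|\}.$$
So (6) holds for $|b|<1/(t+1)$. This gives the strict inequality there, and also at $|b|=1/(t+1)$ by letting $y\downarrow0$.

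For larger $|b|$ the probability is zero, since $X_b\le1/(2|b|)<x_0(b)$. The last inequality follows from $\omega<0$ when $|b|\le1/2$, and from $x_0\ge1$ otherwise.

*Step 3: $\delta=0$ and $b>0$.* Put $h=\sqrt2\,b$. Take $\xi=t+\frac12\kappa b(1-h/2)$ for $h\le1$ and $\xi=x_0(b)$ for $h\ge1$. Since
$$1-(1-h/2)(1+h^2)=h(1-h)^2/2,$$
this curve is continuously differentiable and lies below $x_0$. For $h\le1$,
$$\frac Hb-\frac b2=\sqrt2\kappa-t+\Big(\frac{t\kappa}2-\frac1{2\sqrt2}\Big)h-\frac{\kappa h^2}{4\sqrt2}+\frac{\kappa^2h^3}{16\sqrt2}.$$
This increases with $t$. At $t=1.37$ it is at most $-0.129+0.248h-0.155h^2+0.034h^3$, which increases on $[0,1]$ to the value $-0.002$. For $h\ge1$, with $a=1/(1+h^2)$,
$$\frac Hb-\frac b2=\kappa\Big(\frac{5ha^2+ha}{\sqrt2}+2th^2a^2\Big)-\frac h{\sqrt2}\Big(\frac12-\kappa^2h^4a^4\Big)-t .$$
This decreases in $h$, because $a$ and $ha\le1/2$ both decrease. Thus $H\le b^2/2-0.002\,b$ for all $b>0$, and the strict inequality follows.

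*Step 4: small $\delta>0$.* For $|b|\le1/4$, replace $\xi$ by $\xi-2\delta b^2\le x_\delta(b)$. This changes $H$ by $O(\delta|b|)$ and keeps $N$ and $\omega$ positive. The inequalities for $H$ in (6) had slack at least $0.002|b|$, so they persist.

For $|b|\ge1/4$, adjoin the point $b=\infty$, where $X_\infty=0$ and $x_\delta=t-\delta$. The function $\mathbb P\{X_b\ge x_\delta(b)\}-\bar\Phi(t)$ is upper semicontinuous in $(\delta,t,b)$. It is negative at $\delta=0$ on this compact set of $(t,b)$, and so remains negative for small $\delta$. ∎

### A.3 A Negative Quadratic Form

Fix $b_1\ne b_2$, real numbers $\gamma_1,\gamma_2$, and a probability measure $\nu$. Write $\langle f\rangle=\gamma_1f(b_1)+\gamma_2f(b_2)$, $g_0=\langle1\rangle$ and $g_1=\langle b\rangle$. Define
$$\begin{aligned}Q={}&-\frac{t-\delta}2(g_0^2+g_1^2)+\frac12\int\{g_0^2L'+g_1^2(3L'+bL'')\}\,d\nu\\&-2g_1\langle bL'\rangle-\sum_{i,j}\gamma_i\gamma_jL[b_i,b_j].\end{aligned}\tag{7}$$

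**Lemma 3.** *For all sufficiently small $\delta\ge0$, uniformly in the other parameters, $Q<0$ whenever $(\gamma_1,\gamma_2)\ne0$.*

*Proof.* First let $\delta=0$. Then $L'=\kappa ba^2$, $3L'+bL''=4\kappa ba^3$, and $L[b_i,b_j]=\frac\kappa2(b_i+b_j)a(b_i)a(b_j)$. The maxima of $ba^2/2$ and $2ba^3$ occur at $b^2=1/6$ and $b^2=1/10$, and they are below $0.115$ and $0.367$. Hence
$$Q\le-\frac t2(g_0^2+g_1^2)+\kappa\,(0.115g_0^2+0.367g_1^2+J),\qquad J=-2g_1\langle b^2a^2\rangle-\langle a\rangle\langle ba\rangle .\tag{8}$$

Write $\sqrt2\,b_i=\tan\vartheta_i$ with $|\vartheta_i|<\pi/2$, and set
$$C=\cos\vartheta_1\cos\vartheta_2,\quad S=\sin\vartheta_1\sin\vartheta_2,\quad\mathsf c=C-S,\quad\mathsf s=\sin(\vartheta_1+\vartheta_2),\quad M=1+S\mathsf c .$$
Then $C>0$, $M\ge0$ and $\mathsf c^2+\mathsf s^2=1$. We have
$$\begin{aligned}\langle a\rangle&=Mg_0-\sqrt2\,C\mathsf s\,g_1,\\ \sqrt2\,\langle ba\rangle&=S\mathsf s\,g_0+\sqrt2\,C\mathsf c\,g_1,\\ 2\langle b^2a^2\rangle&=S(S\mathsf s^2-C\mathsf c^2)g_0+\sqrt2\,C(C+S)\mathsf s\mathsf c\,g_1 .\end{aligned}$$
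By linearity it suffices to check these at each atom. There the first two are angle-subtraction formulas. The third follows by squaring the second and using $C\tan^2\vartheta_i=\mathsf s\tan\vartheta_i-S$. Substitution gives
$$J=-\frac{MS\mathsf s}{\sqrt2}\,g_0^2-M\mathsf c^2g_0g_1-\sqrt2\,CS\mathsf s\mathsf c\,g_1^2 .$$
Put $E=1-M\mathsf c^2=\mathsf s^2-S\mathsf c^3$. We claim that
$$M|S\mathsf s|\le\tfrac78E,\qquad C|S\mathsf s\mathsf c|\le\tfrac14E.\tag{9}$$

*Case $S<0$.* Here $\mathsf c=C+|S|$, $M\le1$, and $E\ge2|\mathsf s|\mathsf c\sqrt{|S|\mathsf c}$. The second bound follows from $C\sqrt{|S|}=\sqrt C\sqrt{C|S|}\le\sqrt{\mathsf c}/2$. If $\mathsf c\ge4/7$, the first follows from $E\ge2\mathsf c|S\mathsf s|$. Otherwise $|S|<4/7<\frac78|\mathsf s|$, and it follows from $E\ge\mathsf s^2$.

*Case $S\ge0$.* Since $C+S\le1$, we have $4CS\le\mathsf s^2$ and $2S\le1-\mathsf c$. In particular $CS|\mathsf s\mathsf c|\le\mathsf s^2/8$. If $\mathsf c\ge0$, then $S\le\mathsf s^2/(2+2\mathsf c)$, which gives $E\ge\frac34\mathsf s^2$ and $MS\le\frac12\mathsf s^2$. If $\mathsf c<0$, then $S\ge|\mathsf c|$, so $M\le\mathsf s^2\le E$, while $S|\mathsf s|\le\frac12(|\mathsf s|+|\mathsf s\mathsf c|)\le\frac34$. In either event (9) holds.

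Now $|g_0g_1|\le\frac58g_0^2+\frac25g_1^2$. By (9), the two square terms of $J$ total at most $E$ times this bound. The cross term is at most $1-E$ times it. Thus $J\le\frac58g_0^2+\frac25g_1^2$, and (8) yields
$$Q\le-(t/2-0.767\kappa)(g_0^2+g_1^2)\le-0.01\,(g_0^2+g_1^2).$$
Since $b_1\ne b_2$, the vector $(g_0,g_1)$ is nonzero.

Finally, a positive $\delta$ adds $\delta\,ba(b)$ to $L$. This adds $\delta(\langle a\rangle^2-2\langle ba\rangle^2)$ to the double sum, $\delta\langle2ba^2-ba\rangle$ to $\langle bL'\rangle$, and $O(\delta)$ to $L'$ and $bL''$. Label the atoms so that $|b_1|\le|b_2|$. If $f$, $f'$ and $bf'$ are bounded, then
$$\langle f\rangle=g_0f(b_1)+(g_1-b_1g_0)f[b_1,b_2]=O(|g_0|+|g_1|)$$
uniformly. To bound $b_1f[b_1,b_2]$, use the mean value theorem for atoms of equal sign and $|b_1|\le|b_1-b_2|$ otherwise. So $Q$ changes by $O(\delta)(g_0^2+g_1^2)$. ∎

### A.4 Proof of Theorem 1

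Fix $\delta\in(0,1/4)$ small enough for Lemmas 2 and 3.

*Step 1: a maximizer exists.* Fix $j$ and consider the measures $\nu$ with at most $j$ atoms and mass at most one. This set is vaguely compact. Let $X_\nu$ be given by (1) with $\mu=0$, and put $x(\nu)=t-\delta+\int\ell\,d\nu>0$. Both $\ell$ and $(1-bs)^{-1}$, for $s\ne0$, vanish as $|b|\to\infty$. Hence $\mathbb P\{X_\nu\ge x(\nu)\}$ is upper semicontinuous and attains its maximum. Suppose that this maximum exceeds $\bar\Phi(t)$.

A maximizer has mass $\tau^2>0$. Since $|L'|\le\frac14+\delta<t-\delta$, the function
$$\varsigma\mapsto(t-\delta)\varsigma+\varsigma^{-1}\int\ell(b/\varsigma)\,d\nu$$
increases on $[\tau,1]$. So $\Lambda(X_\nu)\le x(\nu)$, and $X_\nu/\tau$ is also a maximizer. We may thus take $\nu$ to be a probability measure. Write $X=X_\nu$ and $x=x(\nu)=\Lambda(X)$. By Lemma 2, $\nu$ has two distinct atoms $b_1,b_2$.

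*Step 2: moving one atom.* Put $u_b=s/(1-bs)$. Given an atom of mass $w$ at $b$ and a small real $\eta$, add $\eta$ to the mean and replace $(w,b)$ by
$$w'=w+2\eta b-\eta^2,\qquad b'=\frac{b\,w'}{w+2\eta b}.$$
For $b\ne0$, put $k=w/(2b)$. The atom contributed $ku_b-ks$ to (1). Together with the added mean, it now contributes $(k+\eta)u_{b'}-ks$, where $b'=b-\eta^2/\{2(k+\eta)\}$. Since $\partial_bu_b=u_b^2$, the exponent changes by
$$\eta u_b-\tfrac12\eta^2u_b^2+O(\eta^3)=\log(1+\eta u_b)+O(\eta^3).$$
For $b=0$ the change is $\eta s-\eta^2s^2/2$, so the same formula holds.

The new law is a smooth function of $\eta$ in total variation. For $b\ne0$, only the rate and scale of a compound Poisson factor vary, and its drift $-k$ is unchanged. For $b=0$, only the mean and variance of a nondegenerate Gaussian factor vary.

*Step 3: preserving the tail probability.* Move both atoms, using
$$\eta_1=\epsilon\gamma_1-\frac{\epsilon^2\gamma_1\gamma_2}{b_1-b_2},\qquad\eta_2=\epsilon\gamma_2+\frac{\epsilon^2\gamma_1\gamma_2}{b_1-b_2}.$$
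Call the result $X_\epsilon$. Because $u_{b_1}u_{b_2}=(u_{b_1}-u_{b_2})/(b_1-b_2)$, for each $s\in i\mathbb R$ we have
$$\mathbb Ee^{sX_\epsilon}=\{1+\epsilon(\gamma_1u_{b_1}+\gamma_2u_{b_2})\}\,\mathbb Ee^{sX}+O(\epsilon^3).$$
The Taylor coefficients of the law of $X_\epsilon$ are finite signed measures, determined by their Fourier transforms. The second coefficient is therefore zero, and the first is linear in $(\gamma_1,\gamma_2)$. Choose $(\gamma_1,\gamma_2)\ne0$ so that the first gives zero mass to $[x,\infty)$. Then
$$\mathbb P(X_\epsilon\ge x)=\mathbb P(X\ge x)+O(\epsilon^3).\tag{10}$$

*Step 4: lowering the threshold.* For smooth $f$ and $\tilde f(b)=bf(b)$, Step 2 gives $w'f(b')=wf(b)+2\eta\tilde f(b)-\eta^2\tilde f'(b)+O(\eta^3)$. Hence the measure $\nu_\epsilon$ of $X_\epsilon$ satisfies
$$\int f\,d\nu_\epsilon=\int f\,d\nu+2\epsilon\langle\tilde f\rangle-\epsilon^2\sum_{i,i'}\gamma_i\gamma_{i'}\tilde f[b_i,b_{i'}]+O(\epsilon^3).$$
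The mean of $X_\epsilon$ is $\epsilon g_0$. Taking $f=1$ shows that its standard deviation is $1+\epsilon g_1-\frac12\epsilon^2(g_0^2+g_1^2)+O(\epsilon^3)$. At $\tau=1$, the first two $\tau$-derivatives of $\ell(b/\tau)/\tau$ are $-L'$ and $2L'+bL''$. Combining these expansions gives
$$\Lambda(X_\epsilon)=x+\epsilon\Lambda_1+\epsilon^2Q+O(\epsilon^3)$$
for some real $\Lambda_1$, with $Q$ as in (7). Choose the sign of $\epsilon$ so that $\epsilon\Lambda_1\le0$. By Lemma 3, $\Lambda(X_\epsilon)\le x-c_1\epsilon^2$ for some $c_1>0$ and all small $\epsilon$ of that sign.

*Step 5: the contradiction.* We claim that on some interval immediately to the left of $x$, the law of $X_\epsilon$ dominates a fixed positive multiple of Lebesgue measure. This is clear when there is a Gaussian component.

Otherwise $X_\epsilon$ is a fixed drift $x_*$ plus a compound Poisson variable. If $x>x_*$, there are positive jumps, because $\mathbb P(X\ge x)>0$. If $x\le x_*$, there are negative jumps, because $\mathbb EX=0<x_*$. In either case, the event of exactly one jump, of that sign, supplies the required density.

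Together with (10), this gives, for some $c_2>0$ and small $\epsilon$,
$$\mathbb P\{X_\epsilon\ge\Lambda(X_\epsilon)\}\ge\mathbb P(X\ge x)+c_2\epsilon^2-O(|\epsilon|^3)>\mathbb P(X\ge x).$$
The measure of the standardized $X_\epsilon$ has at most $j$ atoms, which contradicts maximality. The theorem therefore holds for finitely supported $\nu$.

*Step 6: general measures.* Approximate a probability measure $\nu$ weakly by finitely supported ones $\nu_j$. Then $X_{\nu_j}-x(\nu_j)\Rightarrow X_\nu-x(\nu)$. The portmanteau theorem for the open set $(0,\infty)$ completes the proof. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We may assume $\mu=0$, $\tau=1$ and $\beta\ge0$. For $|\theta|\le8^{-1/2}$, let
$$T(\theta)=\frac{\sqrt{1+2\theta z+\theta^2}-1}{\theta},\qquad T(0)=z .$$
This solves $T+\frac\theta2(T^2-1)=z$. It increases with $z$ and equals one at $z=1$. It is nonincreasing in $\theta$, and evaluation at $z=z_{0.9}$, $\theta=-8^{-1/2}$ shows that $1\le T<1.51<\sqrt3$.

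Apply Theorem 1 to $X$ with $t=T(\beta)$, and to $-X$ with $t=\min\{T(-\beta),1.37\}$. Since $t-\frac\beta2(t^2-1)$ increases on $[1,\sqrt3]$,
$$\mathbb P(|X|>z-\delta\Delta)\le\bar\Phi(T(\beta))+\max\{\bar\Phi(T(-\beta)),\bar\Phi(1.37)\}.\tag{11}$$
We bound the two alternatives separately. First,
$$\frac{d}{d\theta}\bar\Phi(T(\theta))=\frac{\varphi(T)(T^2-1)}{2\sqrt{1+2\theta z+\theta^2}} .$$
The numerator is nonnegative and increases with $T\in[1,\sqrt3]$, and the denominator increases with $\theta$. So $\bar\Phi\circ T$ is concave, and $\bar\Phi(T(\beta))+\bar\Phi(T(-\beta))\le2\bar\Phi(z)$.

For the other alternative, it suffices to show that $2\bar\Phi(z)-\bar\Phi(T(8^{-1/2}))\ge\bar\Phi(1.37)$. The $z$-derivative of the left side is at most $-2\varphi(z)+\varphi(1)<0$, so only $z=z_{0.9}$ needs checking. There $T(8^{-1/2})>1.2025$, and
$$\bar\Phi(1.2025)+\bar\Phi(1.37)<0.11460+0.08535<0.2 .$$
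Thus (11) is at most $2\bar\Phi(z)=\alpha$. ∎

*Proof of Corollary 1.* If $\Delta>0$, the threshold in Theorem 1 is below one for some $t>1$. Applying this to $X$ and $-X$ proves part 1. In part 2, convergence of the quantiles and Theorem 2 force $\Delta(X_n)\to0$. The measures $\bar\nu_n$ then converge weakly to the unit mass at zero, and (1) gives the normal limit. The converse is the usual convergence of quantiles. ∎

### A.6 Proofs for the Quadratic NGRC Results

*Proof of Lemma 1.* Rotate $G$ so that $\sqrt2K$ is diagonal with entries $b_i$, and let $a_i$ be the rotated linear coefficients. The $i$th coordinate contributes
$$\frac{a_i^2s^2}{2(1-b_is)}-\frac{\log(1-b_is)+b_is}{2}=\frac{s^2}2\Big\{\frac{a_i^2}{1-b_is}+\int_0^{b_i}\frac{b\,db}{1-bs}\Big\}$$
to the exponent. This has the form (1), with mass $a_i^2$ at $b_i$ and density $|b|$ between $0$ and $b_i$. Put $b_*=\sqrt2\|K\|_{\rm op}/\tau$, which is at most $\sqrt2$. Then
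$$\Delta\ge\int_0^{b_*}\frac{2b^3}{1+2b^2}\,db\ge\frac{b_*^4}{10}. \qquad∎$$

*Proof of Theorem 3.* Given the fitting sample, a new residual has the form in Lemma 1, with $K_n=\mathcal Q_d(\Sigma^{1/2}(w_0-\widehat w))$. Let $\tau_n^2$ be its conditional variance. The proof of Corollary 2 in [2] establishes the following estimates without using diffuseness:
$$\tau_n^2=\bar\tau_n^2+O_{\mathbb P}(n^{-1/2}),\qquad\|K_n-D_n\|_{\rm op}=O_{\mathbb P}(n^{-1/4}),$$
$$\frac{W_B^2}{4z^2}=\sigma^2+V_n+\frac{\sigma^2\lambda}n\operatorname{tr}(\Sigma A^2)+O_{\mathbb P}(n^{-1/4}).$$
Also $\sigma^2\le\bar\tau_n^2=O(1)$ and $\|D_n\|_{\rm op}^2\le B_n$.

Let $q_n$ be the conditional $(1-\alpha)$ quantile of the absolute residual. Theorem 2 and Lemma 1 give
$$\frac{q_n^2}{z^2}\le\tau_n^2\Big(1-\frac{\delta\Delta}z\Big)\le\tau_n^2-\frac{\delta\|K_n\|_{\rm op}^4}{4\tau_n^2}.$$
By Chebyshev's inequality and the Gaussian noise, the conditional residual density at $x$ is at least $\frac3{4\sigma}\varphi((|x|+2\tau_n)/\sigma)$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\widehat q=q_n+O_{\mathbb P}(m^{-1/2})$. This proves (2), and subtraction proves (3).

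Inequality (2) shows that (b) implies (a). If (a) holds, then $\|D_n\|_{\rm op}=O_{\mathbb P}(\rho_n)$ for some deterministic $\rho_n\downarrow0$, and Corollary 2 of [2] gives (b).

Finally, the conditional fourth moment of the residual is $\tau_n^4(3+12\int b^2d\bar\nu)\le27\tau_n^4$, since $\bar\nu$ is supported in $[-\sqrt2,\sqrt2]$. Hence $\widehat\tau_{\rm cal}^2-\bar\tau_n^2\to0$ in probability, so (b) and (c) are equivalent. ∎

### A.7 Proof of Proposition 1

For part 1, let $X$ be zero with probability $1-2/z^2$, and otherwise Laplace with scale $b_1=z/2$. Its variance is one, and
$$\mathbb Ee^{sX}=\frac{1-b_0^2s^2}{1-b_1^2s^2},\qquad b_0^2=b_1^2-\tfrac12 .$$
This is (1) with $\nu(db)=2|b|\,db$ on $b_0<|b|<b_1$. We have $z^2\,\mathbb P(|X|>z)=2e^{-2}>0.2706$. On the other hand, $2z^2\bar\Phi(z)$ equals $0.27055\ldots$ at $z_{0.95}$. It decreases for $z\ge\sqrt2$, because $z\bar\Phi(z)<\varphi(z)$.

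For part 2, take no linear term and, at first, no noise. The matrix $K=\operatorname{diag}(1,1,-1,-1,0,0,0,0)$ gives a Laplace law, with $\mathbb P(|X|>z\tau)=e^{-\sqrt2z}\approx0.0625$. The matrix $K=I_8$ gives a centered and scaled $\chi_8^2$ law, for which this probability is approximately $0.0447$. Both strict comparisons with $0.05$ survive the addition of small Gaussian noise. The segment joining the two matrices avoids zero, and the probability is continuous along it. It therefore equals $0.05$ somewhere on the segment. ∎
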